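\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathbb{I}_d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\para}[1]{\medskip\noindent\textbf{\emph{#1.}} }

\title{Hidden-State Privacy Needs Only Composition\\
(After Postponing the Sensitivity)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye and Shokri proved converging R\'enyi differential privacy bounds for the last
iterate of noisy mini-batch gradient descent on strongly convex smooth losses.
Their proof uses log-Sobolev inequalities and a partial differential inequality.
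Later analyses use shifted divergences, or an interpolating process with
optimized parameters. We give a simpler proof. Moving a single hidden iterate
transfers sensitivity from one step to the next, and shrinks it by the
contraction factor of the gradient update. We use this move to send each access
to a record into its own window of later steps, and then apply ordinary
composition of Gaussian mechanisms. Two choices of windows give the bounds of Ye
and Shokri for fixed ordering, ``shuffle and partition'' and ``sampling without
replacement'', with their assumptions and constants.
\end{abstract}

\section{Introduction}

Differentially private training adds Gaussian noise to every gradient
update~\cite{abadi}. The usual analysis adds up the privacy costs of the
updates~\cite{mironov}. It is elementary, but its R\'enyi differential privacy
(DP) bound is proportional to the number of epochs.

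Much better bounds hold when the intermediate parameters stay hidden. Feldman et
al.~\cite{fmtt} showed this for convex smooth losses using shifted R\'enyi
divergences, and Balle et al.~\cite{balle} obtained a faster decay under strong
convexity. Chourasia et al.~\cite{cys} proved that the privacy loss of
full-batch noisy gradient descent on strongly convex smooth losses stays
bounded. Ye and Shokri~\cite{ys} established converging bounds for mini-batches.
They model the noise by a heat flow, track a log-Sobolev constant along the
training process, and solve a differential inequality in time and in the R\'enyi
order.

Coupling arguments have since given other proofs of converging
bounds~\cite{at,bsa,chien}. The simplest one that we know is the shifted
interpolation of Bok, Su and Altschuler~\cite{bsa}. It defines a process between
the two training runs, bounds its distance from one run and its divergence from
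the other, and then optimizes one interpolation weight per step.

\para{Contributions}
We prove the main results of~\cite{ys} (their Theorems 3.3, 4.2 and 4.3) with no
functional inequality, shifted divergence, distance recursion or optimization
problem. \textbf{(i)} We show, by editing one point of the trajectory, that
sensitivity can be postponed at a discount (Lemma~\ref{lem:postpone}).
\textbf{(ii)} We obtain the formulas of~\cite{ys} by assigning disjoint windows
of steps to the accesses to a record (Theorems~\ref{thm:fixed},
\ref{thm:shuffle} and~\ref{thm:sample}). Their full-batch bound also follows in
a few lines (Theorem~\ref{thm:gd}). Our only tools are post-processing, Gaussian
composition and the contractivity of a gradient step
(Appendix~\ref{app:prelim}). The contribution is the proof, as the bounds
themselves are known.

\section{An overview of the setting and our approach}
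\label{sec:overview}

We study the algorithm of~\cite{ys} on a dataset $D=(x_1,\dots,x_n)$, with batch
size $b$ dividing $n$. It runs for $K\ge1$ epochs of $m=n/b$ steps, and we
number the steps $t=1,\dots,T$, where $T=Km$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1} (noisy mini-batch gradient descent)
\begin{enumerate}
\item Draw $\theta_0\in\mathbb{R}^d$ from an arbitrary data-independent
distribution.
\item Generate index sets $B_1,\dots,B_T$ of size $b$ in one of two ways.

\emph{Shuffle and partition:} split $\{1,\dots,n\}$ once, uniformly at random,
into $B^0,\dots,B^{m-1}$, and set $B_{km+j+1}=B^j$ for $0\le k<K$ and
$0\le j<m$.

\emph{Sampling without replacement:} draw each $B_t$ uniformly and
independently.
\item For $t=1,\dots,T$, draw a fresh $Z_t\sim\N(0,2\eta\sigma^2\Id)$ and set
\[
\theta_t=f_t(\theta_{t-1})+Z_t,\qquad\text{where}\quad
f_t(\theta)=\theta-\frac{\eta}{b}\sum_{i\in B_t}\nabla\ell(\theta;x_i).
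\]
\item Release $\theta_T$.
\end{enumerate}
\end{minipage}}
\end{center}

\para{Assumptions and notation}
All statements are under the assumptions of~\cite{ys}. Each loss
$\ell(\cdot;x)$ is $\lambda$-strongly convex and $\beta$-smooth, with
$0<\lambda\le\beta$. The gradient has sensitivity $S_g$, that is,
$\norm{\nabla\ell(\theta;x)-\nabla\ell(\theta;x')}\le S_g$ for all
$\theta,x,x'$. The step-size satisfies $0<\eta<2/(\lambda+\beta)$. We fix a
R\'enyi order $\alpha>1$ and write
\[
c=1-\eta\lambda\in(0,1),\qquad
s=\frac{\eta S_g}{b},\qquad
\kappa=\frac{\alpha s^2}{4\eta\sigma^2}=\frac{\alpha\eta S_g^2}{4\sigma^2b^2}.
\]
Thus $\kappa$ is the privacy cost of one update that uses a given record. The
bounds of~\cite{ys} are expressed through
\[
\eps_0^j=\frac{\kappa\,c^{2(j-1)}}{\sum_{i=0}^{j-1}c^{2i}}=\frac{\kappa}{V_j},
\qquad\text{where}\quad V_j=\sum_{i=0}^{j-1}c^{-2i}\quad(j\ge1).
\]

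Let $D'$ differ from $D$ only in record $i_0$, and let $f'_t$ and $\theta'_t$ be
its updates and iterates. We call step $t$ a \emph{visit} if $i_0\in B_t$, and
denote the set of visits by $H$. We use only two properties of the updates, the
first of which is Fact~\ref{fact:contract}:
\begin{equation}\label{eq:maps}
f'_t\text{ is $c$-Lipschitz},\qquad
\norm{f_t(\theta)-f'_t(\theta)}\le s\cdot\mathbf{1}_H(t)
\quad\text{for all }\theta.
\end{equation}

\para{Our approach}
A run on $D$ is also a run on $D'$ whose noise receives a correction of norm at
most $s$ at each visit. Composition charges for the squared norms of these
corrections. Since only $\theta_T$ is released, we may use any other corrections
that lead to the same $\theta_T$, provided each is determined before the noise
of its step is drawn. We show that any portion of a correction can be made one
step later, at $c$ times the size. It then remains to decide where to send each
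visit.

\section{Privacy dynamics for a fixed sequence of mini-batches}
\label{sec:fixed}

In this section the batches $B_1,\dots,B_T$ are fixed, and hence so is $H$.

\subsection{Privacy amplification by postponing sensitivity}

\begin{definition}\label{def:adm}
A vector $a\in[0,\infty)^T$ is \emph{admissible} if there are corrections
$u_1,\dots,u_T$, where $u_t$ is a measurable function of
$(\theta_0,Z_1,\dots,Z_{t-1})$ with $\norm{u_t}\le s\,a_t$, such that the path
\begin{equation}\label{eq:path}
Y_0=\theta_0,\qquad Y_t=f'_t(Y_{t-1})+Z_t+u_t
\end{equation}
ends at $Y_T=\theta_T$.
\end{definition}

The vector $\mathbf{1}_H$ is admissible: take
$u_t=f_t(\theta_{t-1})-f'_t(\theta_{t-1})$, so that $Y_t=\theta_t$, and
use~\eqref{eq:maps}. Every admissible vector gives a privacy bound.

\begin{lemma}[Composition]\label{lem:compose}
If $a$ is admissible, then
$R_\alpha(\theta_T\Vert\theta'_T)\le\kappa\sum_{t=1}^Ta_t^2$.
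\end{lemma}

\begin{proof}[Proof Sketch]
The two outputs are the same post-processing of the Gaussian mechanisms
$Z_t+u_t$ and $Z_t$. See Appendix~\ref{app:compose} for the complete proof.
\end{proof}

For $a=\mathbf{1}_H$ this is the usual bound $\kappa|H|$. All of the
amplification comes from the next lemma.

\begin{lemma}[Postponement]\label{lem:postpone}
Let $a$ be admissible, $1\le t<T$ and $0\le\delta\le a_t$. Subtracting $\delta$
from $a_t$ and adding $c\delta$ to $a_{t+1}$ gives an admissible vector.
\end{lemma}

\begin{proof}[Proof Sketch]
Subtract $(\delta/a_t)u_t$ from $Y_t$ and keep all other points of the path.
Then $f'_{t+1}(Y_t)$ moves by at most $cs\delta$, and $u_{t+1}$ absorbs the
difference. See Appendix~\ref{app:postpone} for the complete proof.
\end{proof}

A \emph{window} for a visit $t$ is an interval
$\{t+r,\dots,t+r+j-1\}\subseteq\{1,\dots,T\}$. We call $r\ge0$ its \emph{delay},
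$j\ge1$ its \emph{length}, and $c^{2r}\eps_0^j$ its \emph{cost}. A window may
contain other visits.

\begin{lemma}[Disjoint windows]\label{lem:windows}
If every visit is given a window and the windows are pairwise disjoint, then
$R_\alpha(\theta_T\Vert\theta'_T)$ is at most the sum of their costs.
\end{lemma}

\begin{proof}[Proof Sketch]
Split each visit into portions $c^{-2i}/V_j$, one for each step of its window,
and postpone them there. See Appendix~\ref{app:windows} for the complete proof.
\end{proof}

\para{Comparison with shifted divergences and shifted interpolation}
Bounds of the form $\kappa\sum_ta_t^2$ originate in~\cite[Theorem~22]{fmtt}, and
versions for strict contractions appear in~\cite{balle,at,bsa}. In our notation,
the requirement there is that the distances
$z_t=cz_{t-1}+\mathbf{1}_H(t)-a_t$, with $z_0=0$, stay nonnegative and end at
$z_T=0$. Postponing $z_t$ at each step in turn shows that every such $a\ge0$ is
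admissible, so Lemmas~\ref{lem:compose} and~\ref{lem:postpone} also reprove that
inequality in our setting.

The closest argument is that of~\cite{bsa}. We take from it the idea of an
auxiliary path that shares the noise and the endpoint of the true run. This idea
goes back to the coupling of Arnaudon, Thalmaier and Wang~\cite{atw} and its
discrete-time form in~\cite{ac}. The difference is that we start from the true
path and change one point at a time, and each change preserves admissibility. We
therefore never need a formula for the final path, a bound on its distance from
the true run, or a check of the constraints on $z_t$. We only check that some
intervals are disjoint.

\subsection{Converging privacy bound under fixed ordering}

We can now prove the main theorem of~\cite{ys}.

\begin{theorem}[{Fixed ordering, \cite[Theorem~3.3]{ys}}]\label{thm:fixed}
Let $m\ge2$ and $h=\lfloor m/2\rfloor$. Suppose that Algorithm~1 cycles through
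a fixed partition $B^0,\dots,B^{m-1}$. Then it is $(\alpha,\eps)$-R\'enyi DP for
the records in $B^{j_0}$, with
\begin{equation}\label{eq:fixed}
\eps\le\eps_0^{h}\cdot\frac{1-c^{2(K-1)(m-h)}}{1-c^{2(m-h)}}+\eps_0^{m-j_0}.
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
The last visit takes the final $m-j_0$ steps. The earlier visits take windows of
length $h$, packed one against the next (Figure~\ref{fig:windows}). Their delays
are multiples of $m-h$, so their costs form a geometric series. See
Appendix~\ref{app:fixed} for the complete proof.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tabular}{l|cccc|cccc|cccc}
step   & 1 & 2 & 3 & 4 & 5 & 6  & 7 & 8  & 9  & 10  & 11  & 12\\ \hline
visit  &   & I &   &   &   & II &   &    &    & III &     &   \\
window &   &   &   &   &   & I  & I & II & II & III & III & III
\end{tabular}
\caption{The windows for $K=3$, $m=4$ and $j_0=1$. Visits I, II and III have
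delays $4$, $2$ and $0$, and costs $c^8\eps_0^2$, $c^4\eps_0^2$ and $\eps_0^3$.}
\label{fig:windows}
\end{figure}

\para{Comparison with other multi-epoch bounds}
Windows of length $m$ would have no delay. This is the allocation used for
convex losses in~\cite{fmtt}, and its total cost is linear in $K$. Convergence
comes from making the windows shorter than an epoch. The geometric portions
inside one window are the known choice for a single
perturbation~\cite[Theorem~3.2]{ac}. By optimizing their weights, Bok et
al.~\cite[Theorem~4.5]{bsa} obtain a Gaussian DP guarantee that
sharpens~\eqref{eq:fixed} for the last batch. Their statement does not depend on
$j_0$, whereas the next section needs this dependence.

\section{Privacy dynamics for stochastic mini-batches}
\label{sec:stochastic}

Now let $B=(B_1,\dots,B_T)$ be random. It is independent of $\theta_0$ and the
noise, so Section~\ref{sec:fixed} bounds the divergence $R_\alpha(B)$ between
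the conditional laws of $\theta_T$ and $\theta'_T$ given $B$. We remove the
conditioning with the same inequality as~\cite{ys}.

\begin{lemma}[Averaging over batches]\label{lem:average}
We have
$e^{(\alpha-1)R_\alpha(\theta_T\Vert\theta'_T)}\le\E\,e^{(\alpha-1)R_\alpha(B)}$.
\end{lemma}

The right side corresponds to releasing $B$ together with the model.
Appendix~\ref{app:stochastic} proves this lemma and the two theorems below.

\subsection{Privacy bound under shuffle and partition}

After shuffling, the position $j_0$ of the differing record is uniform.
Averaging Theorem~\ref{thm:fixed} gives the following bound.

\begin{theorem}[{Shuffle and partition, \cite[Theorem~4.2]{ys}}]
\label{thm:shuffle}
Let $m\ge2$ and $h=\lfloor m/2\rfloor$. Under shuffle and partition, Algorithm~1
is $(\alpha,\eps)$-R\'enyi DP with
\[
\eps\le\eps_0^{h}\cdot\frac{1-c^{2(K-1)(m-h)}}{1-c^{2(m-h)}}
+\frac{1}{\alpha-1}\log\Bigg(\frac1m\sum_{j_0=0}^{m-1}
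e^{(\alpha-1)\eps_0^{m-j_0}}\Bigg).
\]
\end{theorem}

\subsection{Privacy bound under sampling without replacement}

When the batches are resampled, the visits are irregular. We give them the last
$|H|$ steps, one each and in order. The delay of a visit is then the number of
later steps that are not visits. Hence each visit adds $\kappa$ to the total
cost, and each other step multiplies the total by $c^2$. These two cases are the
two terms of the following recursion.

\begin{theorem}[{Sampling without replacement, \cite[Theorem~4.3]{ys}}]
\label{thm:sample}
Under sampling without replacement, Algorithm~1 is $(\alpha,\eps)$-R\'enyi DP
with $\eps\le\frac{1}{\alpha-1}\log S_T$, where
\[
S_0=1,\qquad
S_t=\frac bn\,e^{(\alpha-1)\kappa}\,S_{t-1}
+\Big(1-\frac bn\Big)(S_{t-1})^{c^2}.
\]
\end{theorem}

Our $S_{km+j}$ is written $S_k^j(\alpha)$ in~\cite{ys}. The one-step estimate
used there~\cite[Lemma~3.2]{ys} changes the R\'enyi order at every step that is
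not a visit. Here the order stays fixed.

\section{Example: privacy dynamics for full-batch noisy gradient descent}
\label{sec:gd}

Ye and Shokri also improve the bound of~\cite{cys} for $b=n$. In this case every
step is a visit, and we apply Lemma~\ref{lem:postpone} directly.

\begin{theorem}[{Full batches, \cite[Theorem~D.6]{ys}}]\label{thm:gd}
For $b=n$, Algorithm~1 is $(\alpha,\eps)$-R\'enyi DP with
\[
\eps\le\frac{\alpha\eta S_g^2}{2\sigma^2n^2}
\sum_{k=1}^K\Big(1-\frac{\eta\lambda}{2}\Big)^k.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Pack the visits at the end of training, two to a step. See
Appendix~\ref{app:gd} for the complete proof.
\end{proof}

\section{Conclusions and Discussion}

The hidden-state bounds of~\cite{ys} are composition bounds for a different
sequence of Gaussian mechanisms that produces the same output. Hiding the
iterates allows us to postpone sensitivity, and strong convexity shrinks it by a
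factor $c$ at each step of delay.

\para{Future Work and Other Related Work}
The proof of Lemma~\ref{lem:average} releases the batches, so
Theorems~\ref{thm:shuffle} and~\ref{thm:sample} hold even when the batches are
published with the model. The analyses in~\cite{at,bsa,chien} also exploit the
secrecy of the sampled batches, and they relax strong convexity on bounded
domains. It would be useful to know whether postponement simplifies those
arguments as well.

\appendix

\section{Preliminaries}
\label{app:prelim}

For $\alpha>1$, the R\'enyi divergence is
$R_\alpha(\mu\Vert\nu)=\frac{1}{\alpha-1}\log\int(d\mu/d\nu)^\alpha\,d\nu$ if
$\mu\ll\nu$, and $+\infty$ otherwise. For random variables it refers to their
laws. An algorithm is $(\alpha,\eps)$-R\'enyi DP if this divergence is at most
$\eps$ for its outputs on any two datasets of the same size that differ in one
record~\cite{mironov}. The guarantee holds \emph{for the records in a set} if
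this is true whenever the differing index lies in that set. We use three
standard facts.

\begin{fact}[Post-processing~\cite{veh}]\label{fact:post}
For every measurable map $F$, we have
$R_\alpha(F(U)\Vert F(U'))\le R_\alpha(U\Vert U')$.
\end{fact}

\begin{fact}[Gaussian composition~\cite{mironov}]\label{fact:gauss}
Suppose that, given $(\theta_0,W_1,\dots,W_{t-1})$, the vector $W_t$ has law
$\N(u_t,v\Id)$, where $u_t$ is a function of these variables and $\norm{u_t}$ is
at most a constant $\Delta_t$. Let $Z_1,\dots,Z_T\sim\N(0,v\Id)$ be independent
of each other and of $\theta_0$. Then
\[
R_\alpha\big((\theta_0,W_1,\dots,W_T)\,\Vert\,(\theta_0,Z_1,\dots,Z_T)\big)
\le\frac{\alpha}{2v}\sum_{t=1}^T\Delta_t^2.
\]
\end{fact}

\begin{proof}
The likelihood ratio is
$\prod_t\exp\big((2\langle u_t,w_t\rangle-\norm{u_t}^2)/(2v)\big)$. Integrate
its $\alpha$-th power under the second law, in the order $w_T,\dots,w_1$. The
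$t$-th integral equals $e^{\alpha(\alpha-1)\norm{u_t}^2/(2v)}$, which we bound
by $e^{\alpha(\alpha-1)\Delta_t^2/(2v)}$ before taking the next one.
\end{proof}

\begin{fact}[Contractivity]\label{fact:contract}
If $g$ is $\lambda$-strongly convex and $\beta$-smooth, and
$0<\eta\le2/(\lambda+\beta)$, then $\theta\mapsto\theta-\eta\nabla g(\theta)$ is
$(1-\eta\lambda)$-Lipschitz.
\end{fact}

\begin{proof}
If $g$ is $C^2$, the Jacobian is symmetric with eigenvalues in
$[1-\eta\beta,\,1-\eta\lambda]$, and $\eta\beta-1\le1-\eta\lambda$. The general
case follows by mollifying $g$, which preserves $\lambda$ and $\beta$, and
passing to the limit.
\end{proof}

\section{Proofs for Section~\ref{sec:fixed}}

\subsection{Proof for Lemma~\ref{lem:compose}}
\label{app:compose}

Let $W_t=Z_t+u_t$, and let $F(y_0,w_1,\dots,w_T)$ be the last point of the
recursion $y_t=f'_t(y_{t-1})+w_t$. Then $\theta_T=F(\theta_0,W_1,\dots,W_T)$,
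while $\theta'_T$ has the law of $F(\theta_0,Z_1,\dots,Z_T)$.

The tuples $(\theta_0,W_1,\dots,W_{t-1})$ and $(\theta_0,Z_1,\dots,Z_{t-1})$
determine each other, because the vectors $Z_i=W_i-u_i$ can be recovered one at
a time. Given either tuple, $u_t$ is fixed and
$W_t\sim\N(u_t,2\eta\sigma^2\Id)$. Facts~\ref{fact:post} and~\ref{fact:gauss}
give
\[
R_\alpha(\theta_T\Vert\theta'_T)\le\frac{\alpha}{4\eta\sigma^2}\sum_t(sa_t)^2
=\kappa\sum_ta_t^2. \tag*{\qedsymbol}
\]

\subsection{Proof for Lemma~\ref{lem:postpone}}
\label{app:postpone}

We may assume $\delta>0$. Take a path and corrections as in
Definition~\ref{def:adm}, and put $w=(\delta/a_t)u_t$, so that
$\norm{w}\le s\delta$. Replace $Y_t$ by $Y_t-w$ and keep every other point,
including $Y_0$ and $Y_T$. The new path satisfies~\eqref{eq:path} once $u_t$ and
$u_{t+1}$ are replaced by
\[
\tilde u_t=(1-\delta/a_t)\,u_t,\qquad
\tilde u_{t+1}=u_{t+1}+f'_{t+1}(Y_t)-f'_{t+1}(Y_t-w).
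\]
Their norms are at most $s(a_t-\delta)$ and $s(a_{t+1}+c\delta)$, since
$f'_{t+1}$ is $c$-Lipschitz. The first is a function of
$(\theta_0,Z_1,\dots,Z_{t-1})$. The second is a function of
$(\theta_0,Z_1,\dots,Z_t)$, because $u_{t+1}$, $Y_t$ and $w$ are. \qed

\subsection{Proof for Lemma~\ref{lem:windows}}
\label{app:windows}

Start from the admissible vector $\mathbf{1}_H$. Applying
Lemma~\ref{lem:postpone} to the amounts $\delta,c\delta,c^2\delta,\dots$ in turn
carries a portion $\delta$ of one entry $p$ steps forward. It arrives as
$c^p\delta$ and leaves the entries in between unchanged.

Consider a visit whose window has delay $r$ and length $j$. Split its unit into
the portions $c^{-2i}/V_j$ for $0\le i<j$, which sum to $1$, and carry portion
$i$ forward by $r+i$ steps. It arrives in the window as $c^{r-i}/V_j$. After
doing this for every visit, each entry holds at most one portion, because the
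windows are disjoint. In Lemma~\ref{lem:compose}, this visit therefore
contributes
\[
\kappa\sum_{i=0}^{j-1}\Big(\frac{c^{r-i}}{V_j}\Big)^2
=\frac{\kappa\,c^{2r}}{V_j}=c^{2r}\eps_0^j. \tag*{\qedsymbol}
\]

\subsection{Proof for Theorem~\ref{thm:fixed}}
\label{app:fixed}

The last visit is $\tau=(K-1)m+j_0+1$. Give it the window $\{\tau,\dots,T\}$, of
delay $0$ and length $m-j_0$. For $1\le k\le K-1$, give the visit $\tau-km$ the
window $\{\tau-kh,\dots,\tau-(k-1)h-1\}$, of delay $k(m-h)$ and length $h$.
These windows are disjoint, so Lemma~\ref{lem:windows} gives
\[
R_\alpha(\theta_T\Vert\theta'_T)\le
\eps_0^h\sum_{k=1}^{K-1}c^{2k(m-h)}+\eps_0^{m-j_0}.
\]
The sum equals $c^{2(m-h)}$ times the fraction in~\eqref{eq:fixed}, and $c<1$.
\qed

\section{Proofs for Section~\ref{sec:stochastic}}
\label{app:stochastic}

\subsection{Proof for Lemma~\ref{lem:average}}

The law of $B$ is the same for both datasets, so it cancels in the likelihood
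ratio of $(B,\theta_T)$ to $(B,\theta'_T)$. Hence
$e^{(\alpha-1)R_\alpha((B,\theta_T)\Vert(B,\theta'_T))}
=\E\,e^{(\alpha-1)R_\alpha(B)}$. Now discard $B$ using Fact~\ref{fact:post}.
\qed

\subsection{Proof for Theorem~\ref{thm:shuffle}}

Insert~\eqref{eq:fixed} into Lemma~\ref{lem:average}. The first term
of~\eqref{eq:fixed} does not depend on $B$, and $j_0$ is uniform on
$\{0,\dots,m-1\}$. Take logarithms and divide by $\alpha-1$. \qed

\subsection{Proof for Theorem~\ref{thm:sample}}

Fix $B$. If a visit $i$ is followed by exactly $k$ visits, give it the window
$\{T-k\}$. These windows are disjoint. The delay $T-i-k$ is the number of steps
after $i$ that are not visits. Since $\eps_0^1=\kappa$, Lemma~\ref{lem:windows}
gives $R_\alpha(B)\le Q_T$, where
\[
Q_t=\kappa\sum_{i\in H,\ i\le t}c^{2\,|\{i+1,\dots,t\}\setminus H|}.
\]
Here $Q_0=0$, and $Q_t$ equals $Q_{t-1}+\kappa$ if $t\in H$ and $c^2Q_{t-1}$
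otherwise.

We finish with the concavity step of~\cite{ys}. Let
$M_t=\E\,e^{(\alpha-1)Q_t}$. The event $t\in H$ has probability $b/n$ and is
independent of $Q_{t-1}$. Jensen's inequality for the concave function
$x\mapsto x^{c^2}$ gives
\[
M_t\le\frac bn\,e^{(\alpha-1)\kappa}M_{t-1}
+\Big(1-\frac bn\Big)(M_{t-1})^{c^2}.
\]
The right side increases with $M_{t-1}$, and $M_0=1$, so $M_t\le S_t$ by
induction. Lemma~\ref{lem:average} now gives
$e^{(\alpha-1)R_\alpha(\theta_T\Vert\theta'_T)}\le M_T\le S_T$. \qed

\section{Proof for Section~\ref{sec:gd}}
\label{app:gd}

Here $T=K$ and $H=\{1,\dots,K\}$. Put $\gamma=1-\eta\lambda/2=(1+c)/2$, so that
$c\le\gamma\le1\le2\gamma$. For each $i\ge0$ with $2i+2\le K$, use
Lemma~\ref{lem:postpone} to carry the units at steps $K-2i$ and $K-2i-1$ to step
$K-i$. The square of the amount that arrives is
\[
(c^i+c^{i+1})^2=4\gamma^2c^{2i}\le2\gamma^{2i+1}+2\gamma^{2i+2}.
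\]
If $K=2i+1$ is odd, carry the remaining unit from step $1$ to step $K-i$, where
it contributes $c^{2i}\le2\gamma^{2i+1}$. The destinations $K-i$ are distinct,
so Lemma~\ref{lem:compose} gives
$R_\alpha(\theta_T\Vert\theta'_T)\le2\kappa\sum_{k=1}^K\gamma^k$. This is
Theorem~\ref{thm:gd}. \qed

\end{document}
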